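# Sorting a Swarm by Mass Through Its Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract—** A swarm of robots on a tilting plane can be controlled by pseudoinverse feedback through two numbers, its torque and its moment of inertia. This study asks what happens to the remaining degrees of freedom when those numbers are commanded periodically. We give conditions under which robots of unequal masses sort themselves by mass. Single integrators with exactly two mass values are separated by every simple closed command, from all initial shapes but one. For arbitrary masses with bounded ratio $\kappa$, every simple closed command of hyperbolic length at most a small constant times $1/(\kappa-1)$ drives all initial shapes but one to a single periodic motion, which is strictly ordered by mass at every instant. The constant is independent of the number of robots and of the gaps between their masses, and the scale $1/(\kappa-1)$ is sharp as $\kappa\to1$. Damped double integrators with suitable scalar gains do not need the command to enclose any area. A small periodic torque on a parabolic command manifold sorts them, provided that they start with small velocity and tracking error and that mass and position are not almost uncorrelated initially.

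## I. Introduction

Abstraction allows a large group of robots to be commanded through a few collective variables. Belta and Kumar steer a group by its centroid and covariance, using the smallest velocity that produces the requested change [2]. Crandall and Wickenheiser extend this idea to a swarm that actuates a parent system [1]. In their example, robots of different masses drive in lanes on a tilting plane, and the abstract state consists of their torque and moment of inertia.

The stability theorems in [1] concern the plane and the two abstract errors. They leave $N-2$ degrees of freedom of an $N$-robot swarm undescribed. For identical single integrators this omission is harmless, since the control law only translates and dilates the swarm. Recent control of moments of arbitrary order also uses equal weights and a common velocity field, so agents on a line never pass one another [3]. With unequal masses, however, two robots at the same position receive different commands.

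Pseudoinverse control has been studied at length for redundant manipulators. A closed task path need not give a closed joint path [4], and the obstruction is a Lie bracket [5]. The resulting drift can be estimated [7], and it has been observed to approach limiting motions [6]. Roberts and Maciejewski relate this behavior to repeatable trajectories [8]. To our knowledge, this work does not identify a global limit for systems with arbitrarily many redundant coordinates.

Sorting has its own literature, which includes motion algorithms designed for the purpose [9] and Brockett's gradient flows that sort lists [10]. The controllers in [1] were not designed to sort, and they contain no comparison between robots.

In this study, we ask where the robots of [1] end up when the abstract command is periodic. We find two mechanisms that line them up by mass. The first is geometric and acts on single integrators when the command encloses area. The second is inertial and acts on double integrators even on the one-dimensional command manifold of [1]. It belongs to the family of vibrational effects that begins with Kapitza's pendulum [11]–[13]. Curvature formulas and averaging are standard tools. Our contributions are the identification of the limits, the convergence theorems, and, for the first mechanism, estimates that are uniform in the size of the swarm.

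Section II derives the dynamics hidden by the abstraction. Section III states the sorting theorems and their consequence for position constraints, and Section IV evaluates them for the swarm of [1]. The longer proofs are in the appendices.

## II. Method

Consider $N\ge3$ robots with positions $p_i\in\mathbb R$ and masses $m_i>0$ that are not all equal. The robots may pass one another, and position limits are ignored until Section III-C. With gravity normalized to one, the abstract state is

$$a=\phi(p)=(\tau_s,J_s)=\Big(\sum_i m_ip_i,\ \sum_i m_ip_i^2\Big).$$

Let $\Phi$ be the Jacobian of $\phi$, let $\Phi^\dagger=\Phi^T(\Phi\Phi^T)^{-1}$, and let $e=a_d-a$ be the error from a prescribed command $a_d(t)$. The single integrator law of [1] is

$$\dot p=\Phi^\dagger(Ke+\dot a_d),\qquad K>0. \tag{1}$$

It gives $\dot e=-Ke$. Unless stated otherwise, we take $e(0)=0$ in (1), so that $a=a_d$ and $\dot p=\Phi^\dagger\dot a$.

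### A. Shape of the Swarm

Let $m_\Sigma=\sum m_i$ and $\kappa=m_{\max}/m_{\min}$. We use the inner product and norm

$$\langle x,x'\rangle=\frac1{m_\Sigma}\sum_i m_ix_ix_i',\qquad |x|^2=\langle x,x\rangle .$$

Let $\mathbf 1=(1,\dots,1)$, let $H=\mathbf 1^\perp$, and let $\mathbb S$ be the unit sphere of $H$. Products and quotients of vectors are taken entrywise.

**Definition II.1 (Shape).** If the robots are not all at one point, write $p=\mu\mathbf 1+\sigma x$ with $\sigma>0$ and $x\in\mathbb S$. The vector $x$ is the *shape* of the swarm.

Then $\tau_s=m_\Sigma\mu$ and $J_s=m_\Sigma(\mu^2+\sigma^2)$. Thus $(\mu,\sigma)$ are coordinates on the convex set $\Omega=\{J_s>\tau_s^2/m_\Sigma\}$, and the shape is exactly what the abstraction discards.

**Definition II.2 (Sorted Swarm).** A configuration is *sorted* if $(p_i-p_j)(m_i-m_j)$ has the same nonzero sign for all pairs with $m_i\ne m_j$.

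Define

$$r=\frac{m}{\langle m,\mathbf 1\rangle},\qquad \eta=r-\mathbf 1,\qquad s=|\eta|,\qquad \hat\eta=\eta/s .$$

The shape $\hat\eta$ is the list of masses standardized to mean zero and variance one. Since $r_{\min}\le1\le r_{\max}$, both $s$ and $r_{\max}-r_{\min}$ are at most $\kappa-1$. On $H$, define

$$Dx=r\,(x-\langle r,x\rangle\mathbf 1),\qquad q(x)=\langle x,Dx\rangle .$$

The operator $D$ is self-adjoint. The identity $q(x)=\min_c\langle r,(x-c\mathbf 1)^2\rangle$ gives $r_{\min}I\le D\le r_{\max}I$, and direct substitution gives

$$D^{-1}x=x/r-\langle x/r,\mathbf 1\rangle\mathbf 1 . \tag{2}$$

Put $y=\sigma x$. The rows of $\Phi$ span the same plane as $r$ and $ry$, so $\dot p=r(\alpha\mathbf 1+\beta y)$ for some scalars $\alpha,\beta$. The requirements $\langle\dot p,\mathbf 1\rangle=\dot\mu$ and $\langle\dot y,y\rangle=\sigma\dot\sigma$ give

$$\dot y=\dot\mu\,\eta+\beta Dy,\qquad \beta=\frac{\dot\sigma-\dot\mu\langle\eta,x\rangle}{\sigma q(x)} . \tag{3}$$

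The shape therefore obeys

$$\dot x=\frac{\dot\mu}{\sigma}V_1(x)+\frac{\dot\sigma}{\sigma}V_2(x),\qquad V_1=\eta-\frac{\langle\eta,x\rangle}{q}Dx,\qquad V_2=\frac{|x|^2}{q}Dx-x . \tag{4}$$

Both fields are defined on $H\setminus\{0\}$ and are orthogonal to $x$. We call the flow of (4) along a path in $\Omega$ *transport*. It does not depend on the speed of travel.

### B. Loops in the Abstract Space

Equation (4) suggests the hyperbolic metric $(d\mu^2+d\sigma^2)/\sigma^2$ on $\Omega$. Straight lines in the $(\tau_s,J_s)$ plane become vertical lines or semicircles centered on $\sigma=0$, so they are its geodesics.

**Definition II.3 (Loop).** A *loop* is a continuous, piecewise $C^1$, $T$-periodic command in $\Omega$. It is *simple* if it is injective on $[0,T)$. Its length and signed area are

$$\ell=\int_0^T\frac{\sqrt{\dot\mu^2+\dot\sigma^2}}{\sigma}\,dt,\qquad A=\int_0^T\frac{\dot\mu}{\sigma}\,dt .$$

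Its *return map* $R:\mathbb S\to\mathbb S$ is transport over one period.

Note that $|A|\le\ell$. For a simple loop, $|A|$ is the enclosed hyperbolic area, and $A>0$ means counterclockwise travel in the $(\tau_s,J_s)$ plane.

### C. Curvature

The drift of the shape is governed by the field

$$F(x)=\frac{s}{q(x)}D\big(\hat\eta-\lambda(x)x\big),\qquad \lambda(x)=\frac{\langle D\hat\eta,x\rangle}{q(x)} . \tag{5}$$

Primes on fields and maps denote derivatives with respect to the state.

**Lemma 1.** *Let $a^\theta(t)$, $0\le t\le1$, be a family of paths in $\Omega$ with common endpoints, continuous in $(\theta,t)$ and smooth on each of finitely many closed time intervals covering $[0,1]$. Let $x^\theta(t)$ solve (4) from a fixed shape, and let $P_{t,1}$ denote transport along $a^\theta$ from time $t$ to time $1$. Then*

$$\partial_\theta x^\theta(1)=\int_0^1\omega\;P_{t,1}'(x^\theta(t))\,F(x^\theta(t))\,dt,\qquad \omega=\frac{\dot\sigma\,\partial_\theta\mu-\dot\mu\,\partial_\theta\sigma}{\sigma^2}. \tag{6}$$

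*Proof.* By (3), the lifts of $\partial_\mu$ and $\partial_\sigma$ to the coordinates $(\mu,y)$ are

$$Z_\mu=\partial_\mu+\eta-\frac{\langle\eta,y\rangle}{q(y)}Dy,\qquad Z_\sigma=\frac{\sigma}{q(y)}Dy .$$

Since $[\partial_\mu+\eta,Dy]=D\eta$, the bracket $[Z_\mu,Z_\sigma]$ equals $\sigma D\eta/q(y)$ plus a multiple of $Dy$. It projects to $[\partial_\mu,\partial_\sigma]=0$, so it is orthogonal to $y$. This determines the multiple, and in shape coordinates the bracket is $F(x)/\sigma^2$.

Now let $\xi=\partial_\theta x-(V_1\,\partial_\theta\mu+V_2\,\partial_\theta\sigma)/\sigma$. Differentiating (4) gives

$$\dot\xi=\sigma^{-1}(\dot\mu V_1'+\dot\sigma V_2')\,\xi+\omega F .$$

Since $\xi(0)=0$ and $\xi(1)=\partial_\theta x^\theta(1)$, variation of constants yields (6). ∎

The field $F$ increases the correlation between mass and position. Indeed, $D(\hat\eta-\lambda x)$ is orthogonal to $x$, so on $\mathbb S$,

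$$\langle\hat\eta,F(x)\rangle=\frac{s\,q(\hat\eta-\lambda x)}{q(x)}\ \ge\ \frac s\kappa\big(1-\langle\hat\eta,x\rangle^2\big). \tag{7}$$

## III. Sorting on the Tilting Plane

### A. Single Integrator Swarm

We begin with arbitrary masses.

**Theorem 1.** *For every $\bar\kappa>1$ there are constants $\varepsilon_0,c,C>0$, depending only on $\bar\kappa$, with the following property. Let $1<\kappa\le\bar\kappa$, and let the swarm (1) follow a loop with $A\ne0$. Set*

$$\varepsilon=\begin{cases}(\kappa-1)\,\ell&\text{if the loop is simple},\\ (\kappa-1)\,\ell^2/|A|&\text{otherwise},\end{cases}$$

*and suppose that $\varepsilon\le\varepsilon_0$. Then:*

1. *There are exactly two $T$-periodic solutions, $p^+$ and $p^-$.*
2. *Every solution other than $p^-$ converges to $p^+$. The geodesic distance between their shapes eventually shrinks by a factor of at most $1-cs|A|$ per period.*
3. *In $p^+$, robots of equal mass coincide. For all $t$ and all pairs with $m_i\ne m_j$,*

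$$\left|\frac{p_i^+(t)-p_j^+(t)}{\sigma(t)\,(\hat\eta_i-\hat\eta_j)}-\operatorname{sgn}A\right|\le C\varepsilon\le\frac12 . \tag{8}$$

*In particular, $p^+$ is sorted at every instant.*

*Proof.* See Appendix A. ∎

The error in (8) is relative, so even two robots whose masses almost agree end up in the correct order. Moreover, $\hat\eta$ does not change when all mass differences are scaled down. Smaller differences slow the sorting but do not weaken its result. In particular, any fixed loop with $A\neq0$ sorts every swarm whose masses are unequal but sufficiently close.

With only two types of robot, no restriction on the length is needed.

**Theorem 2.** *Suppose the masses take exactly two values, and let the swarm (1) follow any simple loop. Then $p^\pm=\mu\mathbf 1\pm(\operatorname{sgn}A)\,\sigma\hat\eta$ are solutions, and every solution other than $p^-$ converges to $p^+$. Thus each type gathers into a single cluster.*

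*Proof.* See Appendix B. ∎

The next result shows that Theorem 2 does not extend to three types, and that the scale $1/(\kappa-1)$ in Theorem 1 cannot be improved as $\kappa\to1$.

**Theorem 3.** *For every $\kappa\in(1,2]$ there are a three-robot swarm with mass ratio $\kappa$ and a simple loop with $(\kappa-1)\ell\le100$ along which no solution of (1) remains sorted for a full period.*

*Proof.* See Appendix C. ∎

*Remark.* If the pseudoinverse minimizes $\sum w_i\dot p_i^2$, then (3) holds with $r_i$ proportional to $m_i/w_i$ and $\langle r,\mathbf 1\rangle=1$. The proofs of Theorems 1 and 2 apply unchanged, with $\kappa=r_{\max}/r_{\min}$ and sorting by $r_i$. The choice $w_i=m_i$ freezes the shape. The choice $w_i=m_i/(1+\delta u_i)$, with $u\in\mathbb S$ and $\delta>0$ small, gives $\hat\eta=u$. A fixed loop with $A>0$ then assembles any prescribed shape $u$ up to an error $O(\delta)$.

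### B. Double Integrator Swarm

In [1], the command is confined to a parabola. A single integrator swarm with $e=0$ then retraces its motion and does not drift. We show that the double integrator swarm drifts nonetheless.

Let $M=\operatorname{diag}(m_i)$, let $C_v$ be the diagonal matrix of positive damping coefficients, and let $k_{sd}>0$. The dynamics and control law of [1] are

$$\begin{aligned}M\ddot p&=-C_v\dot p+u,\\ u&=M\Phi^\dagger\big(K_pe+(K_d-C_a)\dot e-\dot\Phi\dot p+\ddot a_d\big)+(C_v+k_{sd}I)\Phi^\dagger\dot a_d-k_{sd}\dot p .\end{aligned}\tag{9}$$

Put $\Gamma=M^{-1}(C_v+k_{sd}I)$, with extreme diagonal entries $\Gamma_{\min}$ and $\Gamma_{\max}$. The matrix $C_a$ printed in [1] is $S_3\Phi\Gamma\Phi^\dagger$, where $S_3=\det(\Phi\Phi^T)/4$, while exact compensation would use $\Phi\Gamma\Phi^\dagger$. To treat both, we take $C_a=\chi(p)\Phi\Gamma\Phi^\dagger$ with $\chi$ a smooth scalar function.

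The command is

$$\tau_{sd}=\delta\varphi(t),\qquad J_{sd}=J_0+J_2\tau_{sd}^2, \tag{10}$$

where $J_0>0$ and $\varphi$ is smooth, $T$-periodic and nonconstant. Let $\sigma_0=\sqrt{J_0/m_\Sigma}$ and $x^\star=D^{-1}\eta/|D^{-1}\eta|$. By (2), $x^\star$ is the standardized list of the numbers $-1/m_i$, so it is a sorted shape.

**Theorem 4.** *Let $K_p=k_pI$ and $K_d=k_dI$, with $k_p>0$ and $k_d>\Gamma_{\max}-\Gamma_{\min}$, and let $\chi\le1$ on $\phi^{-1}(0,J_0)$. For each $b\in(0,1)$ there are $\delta_0,\rho,C>0$, depending on $b$, the swarm, the controller and $\varphi,J_0,J_2$, such that the following holds for $0<\delta<\delta_0$. The system (9)–(10) has two exponentially stable, sorted, $T$-periodic solutions $p^\pm$ with*

$$|p^\pm(t)\mp\sigma_0x^\star|\le C\delta\quad\text{for all }t.$$

*Every solution with $\|e(0)\|_2+\|\dot p(0)\|_2\le\rho$ and $\pm\langle\hat\eta,x(0)\rangle\ge b$ converges to $p^\pm$.*

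*Proof.* See Appendix D. ∎

The leading-order limit depends on neither the waveform nor the damping coefficients. Its direction is selected by the sign of the initial correlation between mass and position.

### C. Constraint Analysis

An abstract state is *absolutely constrained* in [1] if every configuration representing it satisfies $|p_i|\le L/2$ for all $i$. Applying the Cauchy–Schwarz inequality to $m_ix_i=-\sum_{j\ne i}m_jx_j$ gives $x_i^2\le m_\Sigma/m_i-1$ on $\mathbb S$, with equality exactly when all the other robots coincide. Hence the absolutely constrained states are those with

$$|\mu|+\sigma\sqrt{m_\Sigma/m_{\min}-1}\le L/2 . \tag{11}$$

This condition guards against a very special configuration and might therefore appear conservative. However, the controller can converge to exactly that configuration.

**Corollary 1.** *Let the swarm (1) consist of $N-1$ identical robots and one robot that is lighter by any amount. Suppose that a simple loop contains a point violating (11). Then, for at least one direction of travel, every solution but one takes the light robot off the plane.*

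*Proof.* Number the light robot 1. Here $\hat\eta_1=-\sqrt{m_\Sigma/m_1-1}$. Travel counterclockwise if the offending point has $\mu\le0$, and clockwise otherwise. At that point $|p_1^+|>L/2$, and Theorem 2 applies. ∎

For comparison, an even number of identical robots split into two equal clusters remains on the plane whenever $|\mu|+\sigma\le L/2$. An arbitrarily small mass defect in one robot thus reduces the spread that is safe in the long run by a factor of about $\sqrt{N-1}$.

## IV. Numerical Results

We evaluate the limiting formations for the four-robot swarm of [1]. These values come from the formulas above and are not simulations.

That swarm has $J_0=0.025$, $k_p=10$, $k_d=5$ and $k_{sd}=1$, and $\sigma_0=0.116$ m. Table I gives $\Gamma_{\max}-\Gamma_{\min}=4.39<k_d$. Also, $S_3\le m_{\max}J_0\sum m_i^2<0.02$ on $\phi^{-1}(0,J_0)$. Theorem 4 therefore applies with the published gains and either version of $C_a$.

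**Table I.** Limiting positions for small commands near $(0,J_0)$.

| Robot | $m_i$ (kg) | $\Gamma_{ii}$ (1/s) | Theorem 1: $\sigma_0\hat\eta_i$ (m) | Theorem 4: $\sigma_0x_i^\star$ (m) |
|---|---|---|---|---|
| 2 | 0.3532 | 6.83 | −0.120 | −0.132 |
| 1 | 0.3552 | 4.87 | −0.118 | −0.129 |
| 4 | 0.4596 | 5.06 | −0.032 | −0.001 |
| 3 | 0.6762 | 2.44 | 0.146 | 0.138 |

Both mechanisms resolve the two-gram difference between robots 1 and 2.

## V. Conclusion

Under the conditions of Theorems 1, 2 and 4, a controller that regulates two collective variables also determines the long-run position of every robot. Single integrators driven around short simple loops approach positions nearly affine in $m_i$. Double integrators under small oscillations approach positions nearly affine in $1/m_i$. This can defeat a position constraint, and it can also be used to assemble a formation.

We have not computed the constant $\varepsilon_0$, and all commands here are prescribed functions of time. Long loops with three or more masses, swarms that mix single and double integrators, and commands generated by feedback from the plane remain to be studied.

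## Appendix A: Proof of Theorem 1

Constants in this appendix depend only on $\bar\kappa$. Reflection $p\mapsto-p$ maps solutions to solutions and reverses the sign of $A$, so assume $A>0$. Put $f=F/s$ and $h=sA$. Since $A\le\ell$, we have $h\le(\kappa-1)\ell\le\varepsilon$. Lemma 3 in Appendix E gives

$$R(x)=x+h\big(f(x)+E(x)\big),\qquad |E|+|E'|\le C\varepsilon\quad\text{on }\mathbb S. \tag{12}$$

*Convergence.* We have $f(\hat\eta)=0$. For $\xi\perp\hat\eta$, differentiating (5) gives

$$f'(\hat\eta)\xi=-\frac{D(\xi-\alpha\hat\eta)}{q(\hat\eta)},\qquad \alpha=\frac{\langle D\hat\eta,\xi\rangle}{q(\hat\eta)} .$$

This vector is orthogonal to $\hat\eta$, so

$$\langle\xi,f'(\hat\eta)\xi\rangle=-\frac{q(\xi-\alpha\hat\eta)}{q(\hat\eta)}\le-\frac{|\xi|^2}{\kappa}.$$

The first two derivatives of $f$ are bounded by $C$, by (17) below. Hence there is a radius $\rho\in(0,1)$, depending only on $\bar\kappa$, such that $\langle\xi,f'(x)\xi\rangle\le-|\xi|^2/(2\bar\kappa)$ for all tangent vectors on the closed geodesic cap $U_+$ of radius $\rho$ about $\hat\eta$.

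For small $\varepsilon_0$, (12) now gives $|R'|\le1-ch$ on $U_+$, while $R$ moves $\hat\eta$ by at most $C\varepsilon h$. The cap is geodesically convex, so $R$ is a contraction of $U_+$ into itself. Its fixed point $x^+$ satisfies $|x^+-\hat\eta|\le C\varepsilon$.

The map $R^{-1}$ is the return map of the reversed loop, and $f$ is even. Thus $x\mapsto-R^{-1}(-x)$ also satisfies (12). It follows that $R^{-1}$ contracts $U_-=-U_+$ into itself, with a fixed point $x^-$. Outside the two caps, (7) and (12) give

$$\langle\hat\eta,R(x)\rangle\ge\langle\hat\eta,x\rangle+ch. \tag{13}$$

If a forward orbit stays in $U_-$, then its initial point lies in $R^{-n}(U_-)$ for all $n$ and equals $x^-$. Every other orbit is eventually outside $U_-$, and it cannot return because $R^{-1}(U_-)\subseteq U_-$. By (13) it then enters $U_+$ and converges to $x^+$. This proves statements 1 and 2.

*Ordering.* Let $H_0$ be the subspace of $H$ on which $x_i=x_j$ whenever $r_i=r_j$. It is invariant under (4) and contains $\hat\eta$, so $x^+=\lim R^n(\hat\eta)$ lies in $H_0$.

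Let $\|\cdot\|_L$ be the norm of Lemma 4, and put $\Lambda=\|x^+\|_L\ge1$. By that lemma,

$$\|\xi\|=\max\{|\xi|,\ \|\xi\|_L/\Lambda\}$$

is an admissible norm on $H_0$ in the sense of Appendix E, and $\|x^+\|=1$. Applying Lemma 3 in this norm to $R(x^+)=x^+$ gives $\|f(x^+)\|_L\le C\varepsilon\Lambda$. By (5) and the bound on $D^{-1}$ in Lemma 4,

$$\|\hat\eta-\lambda(x^+)x^+\|_L\le C\varepsilon\Lambda .$$

Since $|x^+-\hat\eta|\le C\varepsilon$, we have $|\lambda(x^+)-1|\le C\varepsilon$. Therefore $\|x^+-\hat\eta\|_L\le C\varepsilon\Lambda$. In particular $\Lambda\le1+C\varepsilon\Lambda$, so $\Lambda\le2$ for small $\varepsilon_0$.

Finally, (18) shows that during one period the shape moves by at most $C\varepsilon$ in the norm $\|\cdot\|$. Hence $\|x^+(t)-\hat\eta\|_L\le C\varepsilon$ for all $t$, which is (8). ∎

*Remark.* Suppose $e(0)\ne0$ and $a(t)$ stays in $\Omega$. The transports over successive periods then converge to $R$ in $C^1$, so they eventually satisfy the cap estimates and (13). The orbits that remain in $U_-$ from that time on form a nested intersection consisting of one point. All other orbits enter $U_+$, where their distances to $x^+$ obey $d_{n+1}\le(1-ch)d_n+o(1)$. Again, all initial shapes but one converge to $p^+$.

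## Appendix B: Proof of Theorem 2

Assume $A>0$, and let $r^{(1)},r^{(2)}$ be the two values of $r_i$. Then $H=\mathbb R\eta\oplus H_1\oplus H_2$, where $H_k$ consists of the vectors in $H$ supported on type $k$. The operator $D$ equals $r^{(k)}I$ on $H_k$, and $\eta$ is an eigenvector. Thus $V_1$ and $V_2$ vanish at $\pm\hat\eta$, and $p^\pm$ are solutions.

For any other solution, write $y=\sigma b\,\hat\eta+y_1+y_2$ with $y_k\in H_k$ and $|b|<1$. By (3), $y_k=e^{r^{(k)}B}y_k(0)$ with $\dot B=\beta$. Hence

$$\sigma^2(1-b^2)=\sum_{k=1,2}e^{2r^{(k)}B}|y_k(0)|^2 .$$

The right side is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. The solution therefore lies on a three-dimensional manifold that is invariant under transport along every path and has coordinates $(\mu,\sigma,b)\in\Omega\times(-1,1)$. The bracket computed in Lemma 1 is tangent to this manifold. On it, (4) is a scalar equation for $b$, with a continuous return map $R_1:(-1,1)\to(-1,1)$.

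Fix an initial value $b_0$. Along all paths of length at most $\ell$ from the starting point of the loop, $\mu$, $\log\sigma$ and $B$ are uniformly bounded. These trajectories thus stay in a compact subset of the manifold. There $\langle\hat\eta,F\rangle$ has a positive lower bound by (7). The derivative of the scalar flow also has a positive lower bound, since it is the exponential of a uniformly bounded integral.

Apply Lemma 1 to the homotopies of Lemma 2, for which $\omega\ge0$. Summing and passing to the limit gives

$$R_1(b_0)\ge b_0+c(b_0)A,\qquad c(b_0)>0.$$

The iterates of $R_1$ increase and have no limit inside $(-1,1)$, so they tend to $1$. Thus $x(nT)\to\hat\eta$, and continuous dependence gives $x(t)\to\hat\eta$. ∎

## Appendix C: Proof of Theorem 3

Take masses $1$, $(1+\kappa)/2$ and $\kappa$. Let the loop be the boundary of the rectangle $0\le\mu\le1$, $1\le\sigma\le e^\Lambda$, where $\Lambda=48/(\kappa-1)$. Then $\ell\le2\Lambda+2$, so $(\kappa-1)\ell\le100$.

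On the side where $\sigma$ rises, (3) becomes $dy/dB=Dy$, and $B$ increases by at least $\Lambda/r_3$. Put

$$d=r_2-r_1=r_3-r_2,\qquad \alpha_i=\frac{m_i^2}{\sum_j m_j^2},\qquad g_1=y_2-y_1,\qquad g_2=y_3-y_2 .$$

Since $y_2-\langle r,y\rangle=\alpha_1g_1-\alpha_3g_2$,

$$\frac{dg_1}{dB}=r_1g_1+d\,(\alpha_1g_1-\alpha_3g_2),\qquad \frac{dg_2}{dB}=r_3g_2+d\,(\alpha_1g_1-\alpha_3g_2).$$

While the swarm is sorted, $v=g_1/g_2$ is positive and

$$\frac{dv}{dB}=-d\big(\alpha_3+(2-\alpha_1-\alpha_3)v+\alpha_1v^2\big)\le-d\,\alpha_1(1+v^2).$$

We have $\alpha_1\ge4/29$ and $d/r_3\ge(\kappa-1)/4$. If the swarm stayed sorted on this side, $\arctan v$ would decrease by at least $48/29>\pi/2$ while remaining in $(0,\pi/2)$, which is impossible. ∎

## Appendix D: Proof of Theorem 4

Constants here may depend on all the data except $\delta$. Let $\mathcal S=\phi^{-1}(0,J_0)=\sigma_0\mathbb S$, and let $\Pi=\Phi^\dagger\Phi$.

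*Fast variables.* Put $\nu=\dot p-\Phi^\dagger\dot a_d$ and $n=(e,\nu)$. Equation (9) becomes

$$\dot e=-\Phi\nu,\qquad \dot\nu=k_p\Phi^\dagger e-G\nu-\Phi^\dagger\dot\Phi\dot p-\frac{d\Phi^\dagger}{dt}\dot a_d, \tag{14}$$

where $G=\Gamma+k_d\Pi-\chi\Pi\Gamma\Pi$. On $\mathcal S$,

$$G\ge\Gamma_{\min}I+(k_d-\Gamma_{\max})\Pi>0.$$

The last two terms of (14) are quadratic in $(\nu,\dot a_d)$. Let $\mathcal A(z)$ be the matrix of the remaining linear system, frozen at $p=z\in\mathcal S$. Along that system, $k_p\|\Phi^\dagger e\|_2^2+\|\nu\|_2^2$ has derivative $-2\nu^TG\nu$. By LaSalle's principle, $\mathcal A(z)$ is Hurwitz. Let $Q(z)$ be the smooth positive definite solution of $\mathcal A^TQ+Q\mathcal A=-I$.

*Forcing.* Let $W=\Phi^\dagger(1,0)^T$. Differentiating $\Phi\Phi^\dagger=I$ shows that at $\nu=0$ the last two terms of (14) equal

$$-(I-\Pi)\frac{d\Phi^\dagger}{dt}\dot a_d=\delta^2\dot\varphi^2Y+O(\delta^3),\qquad Y=-(I-\Pi)W'W .$$

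Write $W=\sum_j\alpha_j\nabla\phi_j$. For $\xi\in\ker\Phi$, we have $\xi^TW'W=\sum_j\alpha_j\phi_j''(\xi,W)$. Since $\nabla\phi_j^TW$ is constant, $\phi_j''(\xi,W)=-\nabla\phi_j^TW'\xi$. Therefore

$$\xi^TY=W^TW'\xi=\tfrac12\,\partial_\xi\|W\|_2^2 .$$

*Slow variable.* Transport $p$ by the pseudoinverse along the segment from $\phi(p)$ to $a_d$, and then along the parabola to $(0,J_0)$. Call the result $z\in\mathcal S$. For small $\delta$, the pair $(z,n)$ gives smooth, $T$-periodic coordinates near $\{p\in\mathcal S,\ \dot p=0\}$.

By construction, $\dot z=0$ when $n=0$. At $\delta=0$, the derivative of $p\mapsto z$ on $\mathcal S$ is $I-\Pi$. Hence

$$\begin{aligned}\dot z&=(I-\Pi(z))\nu+O\big(\|n\|(\|n\|+\delta)\big),\\ \dot n&=\mathcal A(z)n+\delta^2\dot\varphi^2(0,Y(z))+O\big(\|n\|(\|n\|+\delta)+\delta^3\big).\end{aligned}\tag{15}$$

For small $\|n(0)\|$ and $\delta$, the Lyapunov function $n^TQ(z)n$ gives

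$$\|n(t)\|\le C\big(e^{-ct}\|n(0)\|+\delta^2\big).$$

*Period map.* Let $n^0(z,t)=(e^0,\nu^0)$ be the unique $T$-periodic solution of $\dot n^0=\mathcal A(z)n^0+\dot\varphi^2(0,Y(z))$ with $z$ frozen. At multiples of $T$, put $\zeta=\delta^{-2}n-n^0(z,0)$. After the substitution $n=\delta^2\tilde n$, both equations in (15) are smooth in $\delta$. Integrating over one period gives

$$z\mapsto z+\delta^2\big(X(z)+\mathcal B(z)\zeta+O(\delta)\big),\qquad \zeta\mapsto e^{T\mathcal A(z)}\zeta+O(\delta). \tag{16}$$

Here $\mathcal B$ is a smooth matrix, $X=(I-\Pi)\int_0^T\nu^0dt$, and the remainders are $O(\delta)$ in $C^1$ for bounded $\zeta$.

Integrating the equation for $e^0$ shows that $\int_0^T\nu^0dt\in\ker\Phi$, so this integral equals $X$. Integrating the equation for $\nu^0$ and testing with $\xi\in\ker\Phi$ then gives

$$\xi^T\Gamma X=\partial_\xi\Psi,\qquad \Psi=\tfrac12\|W\|_2^2\int_0^T\dot\varphi^2dt .$$

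Thus $X$ is the gradient of $\Psi$ on $\mathcal S$ in the metric $\Gamma$.

At $z=\sigma_0x$, the velocity $W$ has $\dot\mu=1/m_\Sigma$ and $\dot\sigma=0$. By (3), $W=\dot\mu\,r+\beta Dy$, and so

$$\|W\|_2^2=\frac{1}{\sum m_i^2}\left(1+\frac{\langle\eta,x\rangle^2}{q(x)}\right).$$

In the spherical coordinate $D^{1/2}x/|D^{1/2}x|$, the last fraction is the square of a nonzero linear function. The critical set of $\Psi$ therefore consists of the equator $\langle\eta,x\rangle=0$, where $\Psi$ is minimal, and two nondegenerate maxima $z^\pm=\pm\sigma_0x^\star$.

*Periodic solutions.* Near $z^\pm$, use a chart and the Euclidean norm in which $X'(z^\pm)$ is symmetric and negative definite. Measure $\zeta$ in the norm defined by $Q(z^\pm)$, in which $e^{T\mathcal A(z^\pm)}$ has norm $\vartheta<1$. Choose first $\Lambda_2$ and then $\Lambda_1$ large. For small $\delta$, (16) maps the convex set

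$$N_\pm=\{\|z-z^\pm\|\le\Lambda_1\delta,\ \|\zeta\|\le\Lambda_2\delta\}$$

into itself. On $N_\pm$, its Jacobian is

$$\begin{pmatrix}I+\delta^2X'(z^\pm)+O(\delta^3)&O(\delta^2)\\ O(\delta)&e^{T\mathcal A(z^\pm)}+O(\delta)\end{pmatrix}.$$

For a large fixed $\Lambda_3$ and small $\delta$, this matrix has norm at most $1-c\delta^2$ with respect to $\|dz\|+\Lambda_3\delta^2\|d\zeta\|$. The resulting fixed point gives an exponentially stable periodic solution within $O(\delta)$ of $z^\pm$. It is sorted for small $\delta$ because $x^\star$ is sorted.

*Attraction.* Consider an initial state as in the theorem. By the bound on $n$, the variable $\zeta$ is bounded independently of $\delta$ after $O(\log(1/\delta))$ periods. The matrices $e^{T\mathcal A(z)}$ are uniform contractions in the norms $Q(z)$, so by (16), after $O(\log(1/\delta))$ further periods, $\zeta$ is and remains $O(\delta)$.

During this time $z$ moves by $O(\rho+\delta)$. For small $\rho$ and $\delta$, it thus still satisfies $\pm\langle\hat\eta,z/\sigma_0\rangle\ge b/2$. It lies in the interior of a fixed compact component of a superlevel set of $\Psi$ whose only critical point is $z^\pm$. On this component, $\|X(z)\|\ge c\operatorname{dist}(z,z^\pm)$.

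From then on, each period changes $z$ by $\delta^2X(z)+O(\delta^3)$. Whenever $\operatorname{dist}(z,z^\pm)\ge C\delta$, this raises $\Psi$ by at least $c\delta^2\|X\|^2$. The orbit therefore stays in the component and enters $N_\pm$, provided $\Lambda_1$ and $\Lambda_2$ were chosen large enough. ∎

## Appendix E: Supporting Lemmas

**Lemma 2.** *For every loop there are closed polygons with the same starting point whose signed areas $A_n$ converge to $A$ and whose return maps converge to $R$ in $C^1$. Each polygon is obtained from a closed path with identity return map by finitely many homotopies as in Lemma 1, through closed paths of length at most $\ell$. Summed over these homotopies,*

$$\iint\omega=A_n,\qquad \iint|\omega|\le\ell .$$

*If the loop is simple, the polygons and homotopies can be chosen so that $\omega$ has the sign of $A_n$ wherever it is nonzero.*

*Proof.* Interpolate the loop linearly in the $(\tau_s,J_s)$ plane, with mesh tending to zero. The velocities converge in $L^1$, so the areas and return maps converge as claimed. Chords are geodesics, so the polygons have length at most $\ell$. A planar Jordan curve has simple polygonal interpolations of arbitrarily small mesh [14, Theorem 2.2], and we use these when the loop is simple.

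Let $b_1,b_2,b_3$ be consecutive vertices, with $b_2$ different from the starting vertex. Sliding $b_2$ along the edge to $b_3$ removes one vertex and never increases the length. This homotopy sweeps the triangle $b_1b_2b_3$ once, with $\omega$ of constant sign. Repeating it reduces the polygon to a segment traveled out and back, whose return map is the identity. We use these homotopies in reverse. Stokes' theorem gives $\iint\omega=A_n$.

For a general polygon, always take $b_1$ to be the starting vertex. In hyperbolic polar coordinates $(\varrho,\psi)$ about $b_1$, the triangle has area

$$\int(\cosh\varrho-1)\,d\psi\le\int\sinh\varrho\,d\psi,$$

which is at most the length of $b_2b_3$. The unsigned areas thus sum to at most $\ell$.

A triangulated simple polygon other than a triangle has at least two ears [15], one of which does not have its tip at the starting vertex. Removing such ears, and then the last triangle, sweeps the interior exactly once with a single orientation. In this case $\iint|\omega|=|A_n|\le\ell$. ∎

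Call a norm $\|\cdot\|$ on a $D$-invariant subspace of $H$ containing $\eta$ *admissible* if

$$|\xi|\le\|\xi\|,\qquad \|\eta\|=s,\qquad \|(D-I)\xi\|\le2(\kappa-1)\|\xi\| .$$

The norm $|\cdot|$ on $H$ is admissible.

**Lemma 3.** *There are $c,C>0$, depending only on $\bar\kappa$, such that the following holds if $\kappa\le\bar\kappa$ and $(\kappa-1)\ell\le c$. Let $A_*=|A|$ for a simple loop and $A_*=\ell$ otherwise. For every admissible norm and every $x$ with $|x|=\|x\|=1$,*

$$\|R(x)-x-AF(x)\|\le C(\kappa-1)\,\ell\,s\,A_* .$$

*For the norm $|\cdot|$, the same bound holds for the derivative of $R(x)-x-AF(x)$ along $\mathbb S$.*

*Proof.* Write

$$V_2=\frac{|x|^2(D-I)x-\langle x,(D-I)x\rangle x}{q(x)}.$$

Each term of $V_1$ and $F$ contains one factor $\eta$, and each term of $V_2$ contains one factor $D-I$. The other factors are built from $x$, $D$, the inner product and $1/q$, and $q\ge1/\bar\kappa$ on $\mathbb S$. The product rule therefore gives, at points with $|x|=1$ and $\|x\|\le2$,

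$$\|V_1^{(k)}\|+\|F^{(k)}\|\le Cs,\qquad \|V_2^{(k)}\|\le C(\kappa-1),\qquad k=0,1,2. \tag{17}$$

No constant depends on the dimension.

Let $x(t)$ be the transport of $x$ along a path of length at most $\ell$. Let $P$ be transport between any two times on this path, with derivatives evaluated on the trajectory. Apply Gronwall's inequality to (4) and its first two variational equations. For small $c$, the trajectory stays in the region where (17) holds, and

$$\|x(t)-x\|+\|P'-I\|+\|P''\|\le C(\kappa-1)\ell . \tag{18}$$

Integrating $F'$ and $F''$ along the trajectory also gives

$$\|F(x(t))-F(x)\|+\|F'(x(t))-F'(x)\|\le Cs(\kappa-1)\ell .$$

The vector in the integrand of (6) is $I_t(x)=P_{t,1}'(P_{0,t}x)\,F(P_{0,t}x)$. Its derivative is

$$I_t'\xi=P_{t,1}''\big(P_{0,t}'\xi,\,F\big)+P_{t,1}'\,F'\,P_{0,t}'\xi .$$

The preceding bounds show that both $I_t-F$ and $I_t'-F'$ have norm at most $Cs(\kappa-1)\ell$ at $x$.

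Now integrate (6) over the homotopies of Lemma 2. The main terms add up to $A_nF(x)$, and the errors add up to at most $Cs(\kappa-1)\ell\iint|\omega|$. Passing to the limit proves both claims. ∎

**Lemma 4.** *On the subspace $H_0$ of Appendix A, define*

$$\|\xi\|_L=\max_{r_i\ne r_j}\frac{|\xi_i-\xi_j|}{|\hat\eta_i-\hat\eta_j|}.$$

*This norm is admissible, and $\|D^{-1}\xi\|_L\le\kappa^3\|\xi\|_L$.*

*Proof.* Clearly $\|\eta\|_L=s$. The identity

$$|\xi|^2=\frac1{2m_\Sigma^2}\sum_{i,j}m_im_j(\xi_i-\xi_j)^2$$

gives $|\xi|\le\|\xi\|_L$.

Each entry of $\xi$ differs from any weighted average of its entries by at most $(\kappa-1)\|\xi\|_L/s$. This applies to the averages $\langle r,\xi\rangle$ and $\langle\mathbf 1,\xi\rangle=0$. By the definition of $D$ and (2),

$$\begin{aligned}((D-I)\xi)_i-((D-I)\xi)_j&=(r_i-1)(\xi_i-\xi_j)+(r_i-r_j)(\xi_j-\langle r,\xi\rangle),\\ (D^{-1}\xi)_i-(D^{-1}\xi)_j&=\frac{\xi_i-\xi_j}{r_i}-\frac{(r_i-r_j)\,\xi_j}{r_ir_j}.\end{aligned}$$

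Divide by $|\hat\eta_i-\hat\eta_j|=|r_i-r_j|/s$. The resulting operator bounds are $2(\kappa-1)$ and $\kappa+\kappa^2(\kappa-1)\le\kappa^3$. ∎
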